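# Counting All $n$-grams in Constant Space per Token

Claude

*Autonomous unpublished manuscript*

## Abstract

The Log-Frequency Sketch of Talbot [2009] spends constant space on each distinct $n$-gram of a corpus, so its size grows with the order of the model. A full-text index counts every order at once, but its size per token grows with the vocabulary. We show that both costs can be avoided when each query may fail with probability $\delta$. Let the corpus have $N$ tokens, let $1/N\le\epsilon,\delta\le 1/2$, and assume fully random hash functions.

A static structure of $2N\log(1/\delta)+O(N)$ bits returns the *exact* frequency of every $n$-gram that occurs, for *every* $n$, in $O(n)$ time. On any other $n$-gram it returns 0 with probability at least $1-\delta$. This space is optimal up to the $O(N)$ term when the vocabulary has at least $N$ tokens and $\log N\ge c\log^2(1/\delta)$ for a constant $c$.

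Our main result is on-line. Given $N$, a single pass builds a sketch of $O(N\log(1/\epsilon\delta))$ bits that estimates the frequency of any $n$-gram to relative error $\epsilon$ with probability at least $1-\delta$. It needs $O(L\log N)$ further bits of working space, where $L$ is the length of the longest sentence. The on-line result bounds space only, and its updates do not take constant time.

## 1 Introduction

Talbot [2009] showed how to count skewed data in one pass using a constant number of bits per distinct object. His application was language modeling, and he evaluated the method on the 1- to 5-grams of a corpus. In that application the number of objects is itself the difficulty. A corpus of $N$ tokens with sentences of length $L$ can contain $\Theta(NL)$ distinct $n$-grams, so a sketch that pays for each one must restrict the order.

The usual way to lift this restriction is to keep the text and index it [Liu *et al.*, 2024]. This brings back the dependence on the vocabulary that hashing was meant to remove. With long sentences and a large vocabulary, the better of the two approaches uses $\Theta(\log N)$ bits per token in the worst case.

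We show that, up to a constant factor, all orders can be counted in the space that unigrams alone need in the worst case. For a fixed accuracy, and assuming fully random hash functions, our sketch has three properties.

(i) (*All orders*) The frequency of any given $n$-gram, of any length, is estimated with bounded relative error with probability at least $1-\delta$.

(ii) (*Constant space per token*) The sketch takes $O(N)$ bits, whatever the vocabulary and the distribution of frequencies.

(iii) (*Single pass*) It is built on-line, given $N$ and working space of $O(\log N)$ bits per token of the current sentence.

In the static case we obtain exact counts and linear query time. For large corpora and vocabularies we also determine the optimal space, which is $2\log(1/\delta)\pm O(1)$ bits per token.

Section 2 states the problem and proves the lower bound, and Section 3 discusses earlier work. Section 4 gives the static scheme and Section 5 the on-line schemes. Section 6 concludes.

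## 2 Problem Statement

A corpus $D$ is a sequence of sentences over a vocabulary $V$, each followed by an end marker. It has $N$ tokens, markers included, and no sentence is longer than $L$. An $n$-gram is a string $P=P[1..n]$ without markers, where $n\ge1$. Its frequency $F(P)$ is its number of occurrences in $D$, including overlapping ones. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

### 2.1 Approximation schemes

For $0\le\epsilon<1$ and $0<\delta\le1/2$, an *$(\epsilon,\delta)$-approximation scheme* provides estimates such that, for each fixed $D$ and $P$,

$$\Pr\big[\,|\hat F(P)-F(P)|\le\epsilon F(P)\,\big]\ge1-\delta .$$

In particular, an absent $n$-gram must receive the estimate 0 with probability at least $1-\delta$. Queries have no access to $D$.

As is usual for Bloom filters, hash functions are fully random and their storage is not charged. On-line schemes know an upper bound $N$ on the corpus size. Some such knowledge is needed even for unigrams, since a filter for a set of unknown size cannot use constant space per key [Pagh *et al.*, 2013]. Running times refer to a word RAM whose words have $\Omega(\log N)$ bits and can hold a token.

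### 2.2 A lower bound

A membership filter for $N$ distinct unigrams needs about $N\log(1/\delta)$ bits [Carter *et al.*, 1978]. Longer $n$-grams double this cost, because a sentence can be queried from either end.

**Theorem 1.** *There is a constant $c$ such that, if $|V|\ge N$ and $\log N\ge c\log^2(1/\delta)$, every $(\epsilon,\delta)$-approximation scheme uses at least $2N\log(1/\delta)-O(N)$ bits in the worst case. This holds even for static schemes and sentences of length $O(\log(1/\delta))$.*

*Proof.* Let $d=\lceil1/\delta\rceil$ and $h=\lceil\log d\rceil$. For large $c$ we have $N\ge(h+3)^2d^h$. Let $m$ be the largest multiple of $d^h$ with $m(h+3)\le N$. Then $mh\ge N-4N/(h+3)$.

Choose $\phi,\psi:[m]\to[d]^h$ independently and uniformly among the maps that take every value equally often. The number of such maps is

$$\frac{m!}{((m/d^h)!)^{d^h}}\ge(d^h/e)^m .$$

Pick a permutation $\pi$ with $\psi(\pi(k))=\phi(k)$. Using distinct tokens $a_k,b_k\notin[d]$, form the sentences $a_k\,\phi(k)\,b_{\pi(k)}$ for $k\in[m]$, and pad the corpus with markers. For a string $Y$ over $[d]$, the string $a_kY$ occurs exactly when $Y$ is a prefix of $\phi(k)$. Likewise $Yb_k$ occurs exactly when $Y$ is a suffix of $\psi(k)$.

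Reveal the symbols of each $\phi(k)$ from left to right, and those of each $\psi(k)$ from right to left. Let $y$ be the next symbol. Given the memory, the scheme's random bits and the symbols already revealed, we can query the $d$ possible extensions. Let $A\subseteq[d]$ be those that receive a non-zero estimate. Then $\Pr[y\notin A]\le\delta$ and $\mathbb E|A|\le1+\delta(d-1)\le2$. The conditional entropy of $y$ is therefore at most

$$1+\mathbb E\log(1+|A|)+\delta\log d<4 .$$

There are $2mh$ symbols, so the memory holds at least $2m(h\log d-\log e)-8mh$ bits of information about $(\phi,\psi)$. Since $\log d\le h$, this is at least $2N\log d-O(N)$. □

## 3 Related Work

Randomized language models store $n$-gram statistics without storing the $n$-grams [Talbot and Osborne, 2007; Talbot and Brants, 2008]. Talbot [2009] made this approach on-line by placing Morris counters [Morris, 1978], coded in unary, in a Bloom filter [Bloom, 1970]. All of these schemes pay for each distinct $n$-gram. Unrelated counters cannot share memory to any asymptotic advantage, for nearly all parameters [Aden-Ali *et al.*, 2022], so our saving has to come from the overlaps between $n$-grams. Data Portraits [Marone and Van Durme, 2023] save space by storing only aligned blocks of one length, and so do not verify the ends of a query.

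Compressed full-text indexes count all substrings exactly [Ferragina and Manzini, 2005; Belazzougui and Navarro, 2014]. They determine the text, and so need $\Omega(N\log|V|)$ bits in the worst case. Orlandi and Venturini [2011] obtain the optimal $\Theta(N\log|V|/l)$ bits when every answer must be within an additive error $l$. Such a guarantee does not separate rare $n$-grams from absent ones.

Weak prefix search [Belazzougui *et al.*, 2010] counts without storing the strings, provided that the query is promised to occur. It takes $O(\log\ell)$ bits per string of $\ell$ bits, which is optimal for general sets of strings. For the suffixes of a text, the table in Section 4 achieves $O(1)$ bits per suffix, and our filter removes the promise. We know of no earlier scheme, static or on-line, that uses $O(N)$ bits for all orders over arbitrary vocabularies.

Several of our ingredients are known. The backward walk in Section 4 follows suffix-tree Weiner links by perfect hashing, as Belazzougui and Navarro [2014] do. The identities for special strings are classical [Cassaigne, 1997], as is the description of a text by its minimal absent words [Crochemore *et al.*, 1998]. Section 5 uses shortest new substrings as addresses, which recalls position heaps [Ehrenfeucht *et al.*, 2011]. Its ranks adapt Talbot's unary counters, and its sampling levels follow Morris's principle of sampling large counts at lower rates.

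## 4 A Static Approximation Scheme

In this section we read $D$ as a cyclic string and treat the marker as an ordinary token. This does not change the frequency of any $n$-gram. The empty string has frequency $N$. We assume that $D$ has at least two distinct tokens, since otherwise there is nothing to store.

### 4.1 Special strings

Call a string $W$ *present* if $F(W)>0$. For present $W$, let $\lambda(W)$, $\rho(W)$ and $e(W)$ be the numbers of present strings of the forms $aW$, $Wb$ and $aWb$, where $a$ and $b$ are tokens.

We call $W$ *left-special* if $\lambda(W)\ge2$, *right-special* if $\rho(W)\ge2$, and *special* if it is either. Prefixes of a left-special string are left-special. Suffixes of a right-special string are right-special. The empty string is both.

Let $p(n)\le N$ be the number of present strings of length $n$. Summed over these strings, $\lambda-1$ and $\rho-1$ each give $p(n+1)-p(n)$, while $e-1$ gives $p(n+2)-p(n)$. Summing over $n$ gives

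$$\sum_W(\lambda(W)-1)=\sum_W(\rho(W)-1)<N,\qquad p(1)+\sum_W(e(W)-1)<2N. \tag{1}$$

Write $Y^-$ for $Y$ without its last token. We encode $F(Y)$ *relative to* $F(Y^-)$ by giving

$$\mu(Y)=\min\{F(Y),\,F(Y^-)-F(Y)\}$$

and one bit saying which term is the smaller. This takes $O(1+\log(1+\mu(Y)))$ bits.

**Lemma 1.** *The sum of $\log(1+\mu(Y))$ over all non-empty present $Y$ is at most $4N$. The same holds if first tokens are removed instead of last tokens.*

*Proof.* Consider the trie of present strings, cut off below its last branching. Fix $t\ge1$, and call the edge from $Y^-$ to $Y$ *costly* if $\mu(Y)\ge t$. We show by induction that a node of frequency $f\ge t$ has at most $2f/t-2$ costly edges below it. Suppose it has $k$ children of frequency at least $t$.

- If $k=0$, there are no costly edges.
- If $k\ge2$, there are at most $k+2f/t-2k\le2f/t-2$.
- If $k=1$, either the edge to that child is not costly, or the child has frequency at most $f-t$. The bound follows in both cases.

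So at most $2N/t$ edges are costly. Now sum over $t=1,2,4,\dots$, using the fact that $\log(1+\mu)$ is at most the number of powers of two not exceeding $\mu$. The second statement is symmetric. □

### 4.2 A frequency table for all orders

The scheme has two parts. A table of $O(N)$ bits is correct on present strings and arbitrary on others. A membership filter with fewer than $2N$ keys detects absent strings.

**Static all-order frequency table (Algorithm A)**

For each left-special $W$, in order of length, choose a present *default extension* $a_0(W)\,W\,b_0(W)$. If $W$ is non-empty, choose it so that $a_0(W)\ne a_0(W^-)$. This is possible because $\lambda(W)\ge2$. Put a *left mark* on $a_0(W)W$ and a *right mark* on $Wb_0(W)$.

The *table* has an entry for every present string $Y$ of the form $aW$ or $Wb$ with $W$ special. The keys themselves are not stored. An entry holds:

- the marks of $Y$, and whether $Y$ is left-special and whether it is right-special;
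- $F(Y)$, encoded relative to the frequency of $Y$ without its first token and also relative to $F(Y^-)$.

Every non-empty special string has an entry, by the closure properties in Section 4.1.

The *filter* has false positive rate $\delta$ and uses independent randomness. It stores:

(a) every present string of length 1;

(b) the unique present $aW$, for each $W$ that is right-special but not left-special;

(c) every present $aWb$ other than the default, for each left-special $W$.

To answer a query $P[1..n]$, return 0 if $n>N$. Otherwise test $P[n]$ in the filter and let $W$ be empty. For $i=n-1,\dots,1$, let $a=P[i]$, let $b$ be the token that follows the prefix $W$ of $P[i+1..n]$, and do the following.

(i) If $W$ is not left-special, or if $aW$ has a left mark and $Wb$ has a right mark, test $aW$. Otherwise test $aWb$.

(ii) While $W$ is non-empty and $aW$ is not right-special, replace $W$ by $W^-$. Then, if $aW$ is right-special, replace $W$ by $aW$.

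If any test fails, return 0. Otherwise let $b$ be the token following the prefix $W$ of $P$. Decode the frequencies of the suffixes of $W$ in order of length, then decode and return $F(Wb)$.

**Theorem 2.** *For $1/N\le\delta\le1/2$, **Algorithm A** uses $2N\log(1/\delta)+O(N)$ bits and answers a query of length $n$ in $O(n)$ time. If $F(P)>0$ it returns $F(P)$. If $F(P)=0$ it returns 0 with probability at least $1-\delta$.*

*Proof.* We use the following observation. Let $Y$ be non-empty and present, let $W$ be its longest right-special proper prefix, and let $b$ follow $W$ in $Y$. Every longer proper prefix of $Y$ has a unique right extension. Hence

$$\text{every occurrence of }Wb\text{ extends to an occurrence of }Y. \tag{2}$$

*Present strings.* We claim that if $P[i..n]$ is present, then after round $i$ all tests have passed and $W$ is the longest right-special proper prefix of $P[i..n]$. This is clear for $i=n$. Assume it for $i+1$.

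The string tested in step (i) is in the filter by (b) or (c), except possibly when $aWb$ is the default extension. In that case we test $aW$. If $W$ is empty, this string is stored under (a). Otherwise $a=a_0(W)\ne a_0(W^-)$, so $aW$ is a non-default extension of the left-special string $W^-$, and is stored under (c).

Every non-empty right-special proper prefix of $P[i..n]$ has the form $aW'$ with $W'$ right-special, so $W'$ is a prefix of $W$. Step (ii) is therefore correct provided that each string it looks up has an entry. The first one, $aW$, does. If $aW$ is not right-special although $W$ is, then some occurrence of $W$ is not preceded by $a$. Then $W$ and all its prefixes are left-special, so the later strings have entries too. This proves the claim.

If $P$ is present, all suffixes of the final $W$ are right-special. We can therefore decode $F(W)$ and then $F(Wb)$, which equals $F(P)$ by (2).

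*Absent strings.* Let $i$ be the largest index for which $P[i..n]$ is absent. If $i=n$, the first test is on an absent string. Otherwise round $i$ starts with the correct $W$, the string $Wb$ is present, and $aWb$ is absent by (2).

Suppose that step (i) tests $aW$ and that $aW$ is present. If $W$ is not left-special, then $aWb$ is present. If $W$ is left-special, both marks were read from real entries, so $aWb$ is the default extension and is again present. Both cases are contradictions, so the tested string is absent. Its choice does not depend on the filter's randomness, and it passes with probability at most $\delta$.

*Space and time.* Each special $W$ contributes at most $e(W)-1$ strings to the filter, so by (1) the filter has fewer than $2N$ keys. Also by (1), there are fewer than $2N$ special strings and fewer than $6N$ table entries. By Lemma 1 the entries take $O(N)$ bits in total.

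Represent strings by $O(\log N)$-bit signatures [Karp and Rabin, 1987] of their hashed tokens. The signature of any substring of $P$ takes constant time after $O(n)$ preprocessing. Draw the table's signature function so that it is injective on the table's keys. A minimal perfect hash function on $O(N)$ such signatures takes $O(N)$ bits and constant time [Hagerup and Tholey, 2001]. A bit vector with constant-time select locates the variable-length entries [Clark, 1996].

The filter uses independent signatures, a minimal perfect hash function, and a fingerprint of $\lceil\log(2/\delta)\rceil$ bits per key. Signature collisions and fingerprint collisions each contribute at most $\delta/2$ to its error.

Finally, $W$ gains at most one token per round, whatever the table returns. Step (ii) thus makes at most $n$ deletions in total. □

## 5 On-line Approximation Schemes

Two obstacles prevent us from building this table in one pass.

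(i) A string may become special long after its first occurrence, when the text around that occurrence is gone.

(ii) The sketch can learn what is new only by querying itself, so its own false positives affect what it stores.

We record each sentence along the boundary between the substrings that have already been seen often and those that have not. This boundary has at most two nodes per token, and stored records never need revision. To overcome (ii), we arrange that each key capable of causing an error is identified before its hash values are first used.

### 5.1 Bloom filters under adaptive use

Let $B$ be a bit array, initially zero. A key $x$ has $\kappa(x)$ independent uniform positions in $B$. Inserting $x$ sets these bits, and $x$ is *reported* if all of them are set. A reported key stays reported. A key is *false* if it is reported at the end of the pass but was never inserted.

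**Lemma 2.** *Suppose that an algorithm accesses $B$ only by insertions and lookups, and never sets more than half of its bits. At some moment a key $x$ is selected as a function of the history so far. If $x$ has not yet been inserted or looked up, then it is false with probability at most $2^{-\kappa(x)}$.*

*Proof.* Condition on everything up to that moment. The positions of $x$ are still uniform. Consider a second run from this point in which lookups of $x$ are answered "no" without hashing. Halt it just before it would insert $x$ or set more than half of $B$. Its final array is independent of the positions of $x$, so it covers them all with probability at most $2^{-\kappa(x)}$.

The two runs agree until $x$ is inserted or all its positions are set. So if $x$ is false, the second run covers its positions. □

### 5.2 Counting up to a cap

Fix an integer $C\ge1$. An *anchoring* of a string $X[1..n]$ is a non-empty list of intervals $[\alpha_1,\beta_1],\dots,[\alpha_m,\beta_m]$ in $[n]$, with $\alpha_1<\dots<\alpha_m$ and $\beta_1<\dots<\beta_m$. These intervals are the *anchors*. Anchor $b$ carries a *rank* $k_b\in[C]$, and its *name* is the pair $(X[\alpha_b..\beta_b],k_b)$.

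Put $\alpha_0=0$ and $\beta_{m+1}=n+1$. The *track* of the anchoring lists, for $b=1,\dots,m$ in turn, the intervals

$$[\alpha_{b-1}+1,\beta_b],\ \dots,\ [\alpha_b,\beta_b],\ \dots,\ [\alpha_b,\beta_{b+1}-1].$$

Within this group the left end advances one position at a time until it reaches the anchor, and then the right end advances. A *node* is one of these intervals, together with the position and rank of the anchor of its group. Three facts follow directly from the definition.

**(T1)** The first node starts at 1 and the last ends at $n$. At each step each end advances by 0 or 1. There are at most $2n$ nodes, and every anchor is a node.

**(T2)** The anchors inside an interval $[i,j]$, if there are any, form an anchoring of $X[i..j]$. Its track is a contiguous part of the track of $X$.

**(T3)** If several nodes have the same right end, they have the form $[\alpha_b-t,\beta_b]$ for one $b$, and such a node lies $t$ steps before its anchor. If several have the same left end, they have the form $[\alpha_b,\beta_b+t]$, and such a node lies $t$ steps after its anchor.

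Two nodes $z,z'$ that are $2^s$ steps apart define a *link of scale $s$*. This is a key consisting of $s$, the substring from the left end of $z$ to the right end of $z'$, and the two nodes in coordinates relative to that substring. A link determines the names of the anchors of both its nodes, which we call its two names.

A *certificate* for a string $P$ is an anchoring of $P$, with track $z_0,\dots,z_T$, together with indices $0=t_0<\dots<t_g=T$ such that:

- the gaps $t_i-t_{i-1}$ are powers of two, and form a strictly increasing sequence followed by a strictly decreasing one, either of which may be empty;
- the name of the anchor of each $z_{t_i}$ is reported by $B$;
- each link $(z_{t_{i-1}},z_{t_i})$ is reported by $B$.

Let $G(P)$ be the number of distinct first nodes $z_0$ among the certificates for $P$. We compute it by exhaustive search, subject to one rule: **a link is looked up only if both of its names are reported.**

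The value $G(P)$ never decreases. Each reported name $(P,k)$ gives a certificate with $T=0$, so there are at most $G(P)$ such names.

**Capped all-order counting (Algorithm B)**

Give each name $\lceil\log(2C/\delta)\rceil$ positions in $B$, and each link of scale $s$

$$\kappa_s=\lceil\log(C^2/\delta)\rceil+9s+19$$

positions. Process each sentence $X$ as follows, leaving $B$ unchanged until step (iii).

(i) Call an interval of $X$ with content $W$ *open* if $G(W)$, plus the number of earlier occurrences of $W$ in $X$, is less than $C$. Take the inclusion-minimal open intervals as anchors. If there are none, skip the sentence.

(ii) From left to right, give each anchor a rank such that its name is neither reported nor already used in $X$.

(iii) Let $z_0,z_1,\dots$ be the track. Insert all the names. Insert every link $(z_t,z_{t+2^s})$ for which $2^s$ divides $t$.

The estimate for $P$ is $\min\{G(P),C\}$.

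Minimal intervals are never nested, so step (i) does give an anchoring. In step (ii) a rank is available because the anchor is open. An inserted name stays reported, so *no two anchors in the corpus share a name*.

**Lemma 3.** *(a) After each sentence, $G(W)\ge\min\{F(W),C\}$ for every $W$, where $F$ counts the occurrences so far. (b) An occurrence of a string $Q$ that contains an anchor is one of the first $C$ occurrences of $Q$.*

*Proof.* (a) Use induction on sentences. Suppose that $G(W)=g<C$ before sentence $X$. Each of the first $C-g$ occurrences of $W$ in $X$ is open, and so contains an anchor. By (T2) it corresponds to a range of indices on the track. Split this range at the index divisible by the highest power of two. It then decomposes into aligned dyadic pieces whose sizes strictly increase up to that index and strictly decrease after it. The links of these pieces are inserted, so the occurrence yields a certificate.

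The first node of this certificate was not counted before, because its name was not reported. Different occurrences give different first nodes: the name locates the anchor in the corpus, and the anchor's position in $W$ then locates the occurrence. So each of these occurrences increases $G(W)$.

(b) Let the anchor have content $W$. It is open, so by (a) fewer than $C$ occurrences of $W$ precede it. Each earlier occurrence of $Q$ supplies a different earlier occurrence of $W$. □

**Theorem 3.** *For $C\ge1$ and $0<\delta\le1/2$, **Algorithm B** makes one pass and uses an array of $O(N\log(C/\delta))$ bits. Its working space is one sentence plus $O(L\log(NC/\delta))$ bits. For each fixed $n$-gram $P$ it returns $\min\{F(P),C\}$ with probability at least $1-\delta$, and it never returns less.*

*Proof.* At most $N$ names are inserted. By (T1), at most $2N/2^s$ links of scale $s$ are inserted. The number of bits set is therefore at most

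$$N\lceil\log(2C/\delta)\rceil+\sum_{s\ge0}2N2^{-s}\kappa_s=O(N\log(C/\delta)),$$

and we make $B$ twice this long. The exhaustive search holds one certificate at a time, which gives the bound on working space. By Lemma 3(a) it remains to show that $G(P)\le F(P)$ with probability at least $1-\delta$.

*Genuine certificates.* Call a certificate *genuine* if $T=0$ and its name was inserted, or if $T>0$ and all its links were inserted. Consecutive links share a node, and the name of that node belongs to only one anchor in the corpus. So consecutive inserted links come from the same sentence with a consistent alignment, and the part of $P$ that they span occurs there.

A genuine certificate thus identifies an occurrence of $P$. Its first node is a node of that sentence which starts where the occurrence starts and ends where its own anchor ends. There is only one such node. Hence $G(P)\le F(P)$ if every certificate is genuine.

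A certificate with $T=0$ that is not genuine uses a false name $(P,k)$. By Lemma 2, applied at the start of the pass, one of these $C$ names is false with probability at most $\delta/2$.

*The largest false link.* Consider a certificate with a false link, and choose such a link of largest scale $s$. Put $w=2^{s+2}$. The links of scale at most $s$ cover fewer than $w$ steps in total. The links of larger scale are consecutive and were all inserted. We now list the candidates for the chosen link.

*Case 1: there is no link of larger scale.* Then $T<w$. By (T1), every node and every anchor starts in the first $w$ positions of $P$ and ends in the last $w$. There are at most $Cw^4$ possible nodes, and so at most $C^2w^8$ candidates. They depend only on $P$ and $s$, so Lemma 2 applies to them at the start of the pass.

*Case 2: the links of larger scale run from node $y$ to node $z$.* These links span a substring $Q=P[i..j]$ with $i\le w$ and $j>n-w$, and they identify an occurrence of $Q$. That occurrence contains an anchor, so by Lemma 3(b) it is one of the first $C$. There are thus at most $Cw^2$ choices of $(i,j)$ and occurrence, and this list depends only on $D$, $P$ and $s$.

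Scales strictly decrease as we move away from the larger links. So the chosen link starts at $z$ or ends at $y$. Suppose that it starts at $z$, the other case being symmetric.

The node $z$ belongs to the track of the sentence containing the occurrence. It lies inside the occurrence and has the same right end. By (T3), either it is the only node with that right end, or it starts $t$ positions before its anchor and is determined by $t$. In the second case its anchor comes $t$ steps after it on the certificate's track as well, so $t<w$. This leaves at most $w$ choices for $z$.

Fewer than $w$ steps follow $z$ in the certificate, so the other node of the link has at most $w^2$ possible intervals. Its anchor is either that of $z$ or a node after $z$. This gives at most $1+Cw^2\le2Cw^2$ choices of anchor and rank. The number of candidates in Case 2 is therefore at most

$$Cw^2\cdot2\cdot w\cdot w^2\cdot2Cw^2=4C^2w^7\le C^2w^8 .$$

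These candidates depend on the run. However, those belonging to a given occurrence are determined as soon as step (ii) is complete for its sentence. Each of them has a name chosen in that step, and that name has not been reported up to this moment. By the lookup rule, the candidate has never been looked up, and it has not been inserted either. So Lemma 2 applies at this moment.

The probability that any candidate in either case is false is at most

$$\sum_{s\ge0}2C^2\,2^{8(s+2)}\,2^{-\kappa_s}\le\delta\sum_{s\ge0}2^{-s-2}=\delta/2 .$$

Adding the $\delta/2$ for names completes the proof. □

With $C=1$, **Algorithm B** is a one-pass Bloom filter for all substrings of all sentences. It has no false negatives and uses $O(\log(1/\delta))$ bits per token.

### 5.3 Counting without a cap

Large frequencies can be estimated from samples. Sampling whole sentences is not enough, since most occurrences of $P$ may lie in one sentence. We divide the occurrences into smaller units in a way that works for every $P$ that does not overlap itself heavily. We first deal with those that do.

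Call a string *periodic* if its least period is at most a quarter of its length. Its *root* is the lexicographically least rotation of its first $p$ tokens, where $p$ is that period. A *run* is a periodic interval of a sentence that cannot be extended with the same period.

**Lemma 4.** *One pass, with $O(N\log(1/\delta))$ bits and access to the current sentence, suffices to return the exact frequency of any fixed periodic $P$ with probability at least $1-\delta$.*

*Proof.* For each run, store a hash of its root in $[\lceil2N/\delta\rceil]$, its phase relative to the root, and its length. Keep these records sorted by hash value, with the gaps between hash values coded in variable length.

Every occurrence of $P$ lies in exactly one run with the same root as $P$. Such a run can be reconstructed from $P$ and its record. So we obtain $F(P)$ unless a different root has the same hash.

A string with periods $p$ and $q$ and length at least $p+q$ has period $\gcd(p,q)$ [Fine and Wilf, 1965]. Hence distinct runs with least periods $p$ and $q$ overlap in fewer than $p+q$ positions. If $p,q\in[2^s,2^{s+1})$, this is less than three quarters of the length of either run. The first quarters of the runs in this class are therefore disjoint, so their lengths sum to at most $4N$.

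Each of these lengths is at least $2^{s+2}$. The class thus has at most $N2^{-s}$ runs, and the logarithms of their lengths sum to at most $N(s+2)2^{-s}$. Over all $s$ there are at most $2N$ runs, which gives the error bound. Phases and lengths take $O(N)$ bits, and the gaps take $O(N\log(1/\delta))$ bits. □

Now let $P$ be non-periodic, and write $c(Y)$ for its number of occurrences in a string $Y$. Given an integer $\theta\ge1$, parse a sentence $X$ greedily into *phrases* $Z_1,\dots,Z_m$. Each phrase is the longest non-empty prefix of the unparsed part that has $\theta$ disjoint occurrences in $X$, or a single token if there is no such prefix. With $Z_{m+1}$ empty, define the *units*

$$u_k=c(Z_kZ_{k+1})-c(Z_{k+1})\quad(1\le k\le m),\qquad u_0=c(X)-\sum_{k=1}^m u_k .$$

Each unit is a signed sum of counts in a list of strings that does not depend on $P$. For $u_0$ the list is $X$ together with a copy of all the other lists, with signs reversed. Over all the units of $X$, the listed strings have total length at most $7|X|$ and contain at most $7c(X)$ occurrences of $P$.

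**Lemma 5.** *If $P$ is non-periodic and $F(P)\ge\theta^2$, then the units of all sentences sum to $F(P)$, and each lies between $0$ and $6F(P)/\theta$.*

*Proof.* The sum is immediate. Two occurrences of $P$ start more than $|P|/4$ apart, so any $|P|$ consecutive positions contain at most four starts.

For $k\ge1$, the unit $u_k$ counts the occurrences that start in $Z_k$ and end within $Z_kZ_{k+1}$. At most four of them cross the end of $Z_k$. By the choice of phrases, $c(Z_k)\le\max\{1,c(X)/\theta\}$. So $0\le u_k\le F(P)/\theta+5\le6F(P)/\theta$.

The unit $u_0$ counts the remaining occurrences. Each of these contains a whole phrase and the token after it, and that string has fewer than $\theta$ disjoint occurrences in $X$. If $u_0>0$, the same is therefore true of $P$. Then $u_0\le c(X)<4\theta\le4F(P)/\theta$. □

**The all-order frequency sketch (Algorithm C)**

Let $r_0=O(\log(1/\epsilon\delta))$ be the least positive integer with

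$$\sum_{r>r_0}\big(2^{-r/2}+2\cdot2^{-r}+6\cdot2^{-r}/\epsilon^2\big)\le\delta/4 . \tag{3}$$

Replace each token by a hash of $O(\log N)$ bits. Maintain the following structures with independent randomness.

(i) The table of runs from Lemma 4, with error $\delta/4$.

(ii) A *base* copy of **Algorithm B** on all sentences, with cap $16^{r_0+1}$ and error $\delta/4$.

(iii) For each *level* $r>r_0$ with $16^r\le N$, two copies $G_r^+$ and $G_r^-$ of **Algorithm B**. Each has cap $7\cdot16^{r+1}$, error $2^{-r}$, and room for $\lceil14N2^{-r/2}\rceil$ tokens. A copy that has no room left ignores further input.

At level $r$, parse each sentence with $\theta=4^r$ and select each unit independently with probability $2^{-r}$. Give the non-empty strings of a selected unit to $G_r^+$ or $G_r^-$ according to their signs, as separate sentences.

If $P$ is periodic, answer from (i). Otherwise return the base estimate if it is below its cap. Failing that, find the first level $r$ at which both estimates are below their cap, and return $2^r\big(G_r^+(P)-G_r^-(P)\big)$. If there is no such level, return $N$.

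**Theorem 4.** *Let $1/N\le\epsilon,\delta\le1/2$. Given $N$, **Algorithm C** is a one-pass $(\epsilon,\delta)$-approximation scheme for $n$-grams of all orders. It uses $O(N\log(1/\epsilon\delta))$ bits, plus $O(L\log N)$ bits of working space.*

*Proof.* Parts (i) and (ii) take $O(N\log(1/\epsilon\delta))$ bits. By Theorem 3, level $r$ takes $O(Nr2^{-r/2})$ bits, and these sum to $O(N)$. All caps are polynomial in $N$, and the copies share their working space.

With probability at least $1-\delta/4$, the token hash is injective on the tokens of $D$ together with one token of $P$ that is missing from $D$, if there is one. In that case hashing preserves $F=F(P)$. Condition on such a hash. Lemma 4 covers periodic $P$, so let $P$ be non-periodic.

The expected input to level $r$ is at most $14N2^{-r}$ tokens, including markers. By Markov's inequality the level runs out of room with probability at most $2^{-r/2}$. Its input is independent of its hash functions, so Theorem 3 applies to both of its copies.

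Let $Y_r$ be $2^r$ times the sum of the units selected at level $r$. Then $\mathbb E Y_r=F$. If $16^r\le F$, Lemma 5 gives

$$\operatorname{Var}Y_r\le2^r\sum_u u^2\le2^r\cdot F\cdot\frac{6F}{4^r}=6\cdot2^{-r}F^2 .$$

By Chebyshev's inequality, $|Y_r-F|>\epsilon F$ with probability at most $6\cdot2^{-r}/\epsilon^2$.

By (3), with overall probability at least $1-\delta$, the token hash preserves $F$, no copy runs out of room, every copy answers correctly, and $|Y_r-F|\le\epsilon F$ at every level with $16^r\le F$. Assume that all this holds.

If the base estimate is below its cap, it is exact. Otherwise $F\ge16^{r_0+1}$. Each level receives at most $7F$ occurrences of $P$, so a copy at level $r$ reaches its cap only if $F\ge16^{r+1}$. Hence the search moves to a level $r$ only when $16^r\le F\le N$, and that level exists. At the level where it stops, both counts are exact, and the answer is $Y_r$. □

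For small $\delta$ and $\epsilon\ge\delta^{O(1)}$, and under the hypotheses of Theorem 1, the size of the sketch is optimal up to a constant factor. The working space is $O(N)$ bits whenever $L\le N/\log N$.

The scheme also handles text without sentence boundaries, for all orders up to $L=\lfloor N/\log N\rfloor$. Cut the text into blocks of $L$ tokens. Let $F_1$ count occurrences in the concatenations of adjacent blocks, and let $F_2$ count occurrences in the interior blocks. For $|P|\le L$ we have $F=F_1-F_2$, with $F_1\le2F$ and $F_2\le F$. Two sketches with parameters $\epsilon/3$ and $\delta/2$ therefore estimate $F$.

## 6 Conclusions

Once a small probability of error is allowed, the $n$-gram statistics of a corpus can be stored in a constant number of bits per token, independent of order and vocabulary. For large corpora and vocabularies the static cost is $2\log(1/\delta)\pm O(1)$ bits per token. A single pass achieves $O(\log(1/\epsilon\delta))$ bits per token when sentences have length at most $N/\log N$.

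These are worst-case bounds. We have not tuned the constants or run experiments, and a compressed index may be smaller on text of low entropy. Our on-line schemes also give up the constant update time of the Log-Frequency Sketch. The exhaustive search for certificates is exponential in the sentence length. Dynamic programming over pairs of nodes can replace it, at a cost in both time and working space that is polynomial in $LC$. It remains open whether one pass and $O(N\log(1/\delta))$ bits allow constant time per token, or exact counts at all frequencies.
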